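# Symmetry and the optimal design of the Wilcoxon-Mann-Whitney test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the usual normal approximation, equal group sizes maximize the power of the Wilcoxon-Mann-Whitney test against every shift of a symmetric continuous distribution. We study how far symmetry can be relaxed for the one-sided test. The property fails for every continuous distribution that is bounded on exactly one side. It is equivalent to symmetry if one tail is lighter than every exponential and the midquantile function is continuous and piecewise monotone, the support being an interval. Neither the tail condition nor piecewise monotonicity can be dropped, even for log-concave densities. In particular, we construct asymmetric, analytic, log-concave densities, arbitrarily close to the logistic, for which equal groups are optimal at every shift. For distributions supported on an interval, the same conclusions hold for the exact test when designs are compared asymptotically by the level they need to reach a fixed power other than 1/2.

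## 1 Introduction

An experimenter who compares two groups has to split $N$ subjects into samples of sizes $m$ and $n$. If the treatment only shifts the response, both groups have the same variance, and the difference of the means is most precise at $m=n$, whatever the shape of the distribution. For the Wilcoxon-Mann-Whitney (WMW) test the shape does matter. This is relevant because the test is often chosen for skewed data.

Bürkner, Doebler and Holling (2017) proved, using the normal approximation, that $m=n$ is optimal against every shift of a symmetric continuous distribution. They treated skewed distributions numerically. Happ, Bathke and Brunner (2019) showed that, for a given pair of distributions, equal groups are optimal exactly when two variance components agree. They noted that this holds when one distribution is a mirror image of the other. In the shift model that condition is again symmetry, and their example showing that it is not necessary has shift zero. These results leave open whether the theorem of Bürkner et al. extends to asymmetric location families.

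We prove that it does not extend to two large classes (Theorem 2), and we construct log-concave families to which it does extend (Theorem 3). Theorem 5 transfers both results to the exact test, in the large-sample comparison at fixed power.

The question turns out to be whether a distribution must be symmetric when the two spacings of a sample of three have the same law. Order statistics are known to characterize symmetry about a given centre (Pollak, 1973; Balakrishnan and Selvitella, 2017; see also Ahmadi, Fashandi and Nagaraja, 2020). On the other hand, one spacing does not determine the parent distribution (Rossberg, 1972; Cho, Luo and Xiao, 2024).

Irregular counterexamples follow from a familiar device for triple correlations (cf. Yellott and Iverson, 1992). Take a symmetric density whose characteristic function has compact support, and multiply it by $1+\cos(Kx+\theta)$ with $K$ large. The joint law of the two spacings then does not depend on $\theta$. Such densities have infinitely many modes and no exponential moment. We know of no earlier counterexample that is unimodal or has an exponential moment.

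We use the following notation. The samples come from a continuous distribution function $F$ and from $G(x)=F(x+a)$, where $a>0$. Negative shifts are covered by exchanging the samples. A design is written $\omega=m/N$. The variables $X,X_1,X_2,X_3\sim F$ and $Y\sim G$ are independent. We put $\bar F=1-F$, and $Q$ is the quantile function of $F$. Further,
$$V=\min(X_1,X_2),\qquad W=\max(X_1,X_2),$$
with characteristic functions $\varphi_V$ and $\varphi_W$. The spacings of $X_1,X_2,X_3$ are $D_1=X_{2:3}-X_{1:3}$ and $D_2=X_{3:3}-X_{2:3}$, and
$$\tau(a)=P(D_2>a)-P(D_1>a).$$

## 2 Wilcoxon-Mann-Whitney test

Let $U_{mn}$ count the pairs in which the observation from $F$ exceeds the one from $G$. Put $p=P(X\ge Y)$, $\zeta_1=\operatorname{Var}G(X)$ and $\zeta_2=\operatorname{Var}F(Y)$. Then $p>1/2$ and $EU_{mn}=mnp$, and the classical variance formula (Bürkner et al., 2017, Lemma 1) reads
$$\operatorname{Var}U_{mn}=mn\{p(1-p)+(n-1)\zeta_1+(m-1)\zeta_2\}.\tag{1}$$
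For $p<1$, $N\ge3$ and $\omega\in[1/N,1-1/N]$, the approximate power of the one-sided test is
$$\operatorname{Pow}_N(\omega)=\Phi\left(\frac{\mu_N(\omega)-z_{1-\alpha}}{\sigma_N(\omega)}\right),$$
where $z_u=\Phi^{-1}(u)$ and
$$\mu_N(\omega)=N(p-\tfrac12)\sqrt{\frac{12\,\omega(1-\omega)}{N+1}},\qquad \sigma_N^2(\omega)=\frac{12\operatorname{Var}U_{mn}}{mn(N+1)}.$$

We call $F$ **neutral** if $\omega=1/2$ maximizes $\operatorname{Pow}_N$ for all $N$, all $\alpha$ and all shifts with $p<1$. The theorem of Bürkner et al. says that symmetric distributions are neutral.

**Lemma 1.** *Let $F$ be continuous.*

*(i) We have $\zeta_2-\zeta_1=\tau(a)/3$.*

*(ii) Let $p<1$. If $\tau(a)=0$, then $\omega=1/2$ is the unique optimal design. If $\tau(a)\neq0$ and $\operatorname{Pow}_N(1/2)\ne1/2$, it is not optimal.*

*(iii) Each of the following is equivalent to neutrality of $F$:*
$$D_1\overset d=D_2;\qquad X_3-W\overset d=V-X_3;\qquad|\varphi_V|=|\varphi_W|.$$

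The proof is in Appendix A. Given (i), part (ii) is essentially the criterion of Happ et al. (2019).

### 2.1 Optimal design for distributions with a light tail

A tail of $F$ is **light** if it is $o(e^{-s|x|})$ for every $s>0$. We measure asymmetry by the midquantile function (cf. Doksum, 1975)
$$c(u)=\tfrac12\{Q(u)+Q(1-u)\},\qquad 0<u<1.$$
We call $F$ **non-oscillating** if its support is an interval and $(0,1)$ splits into finitely many intervals on each of which $c$ is monotone. In that case $Q$ and $c$ are continuous, and $F$ is symmetric exactly when $c$ is constant.

**Theorem 2.** *Let $F$ be continuous.*

*(i) If the support of $F$ is bounded on exactly one side, then $F$ is not neutral.*

*(ii) If $F$ is non-oscillating and has at least one light tail, then $F$ is neutral if and only if it is symmetric.*

*Proof.* Let $F$ be neutral with one light tail. We first show that the other tail is light too. Translation and reflection preserve neutrality, so assume that $F(0)=1/2$ and that the left tail is light. By Lemma 1 (iii), for $x>0$,
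$$\tfrac14\bar F(x)\le P(X_3-W>x)=P(V-X_3>x)\le\bar F(2x/3)^2+F(-x/3).$$
Put $h(x)=-x^{-1}\log(8\bar F(x))$ and $k(x)=-x^{-1}\log(64F(-x/3))$, allowing the value $+\infty$. The inequality gives
$$h(x)\ge\min\{\tfrac43h(2x/3),\,k(x)\}.$$
Given $L>0$, choose $x_0>0$ with $8\bar F(x_0)<1$ and $k\ge L$ on $[x_0,\infty)$. Then $h\ge\eta$ on $[x_0,3x_0/2]$ for some $\eta>0$. By induction, $h\ge\min\{(4/3)^j\eta,L\}$ on $[(3/2)^jx_0,(3/2)^{j+1}x_0]$. Hence $h(x)\to\infty$.

Thus $M(s)=Ee^{sX}$ is finite for all real $s$, and Lemma 1 (iii) gives
$$M(s)\,Ee^{-sW}=M(-s)\,Ee^{sV}.\tag{2}$$

(i) It suffices to show that a neutral $F$ with $X\ge0$ is bounded above. Its left tail is light, so (2) holds. Let $s>0$. Since $V\le(X_1+X_2)/2$, we have $Ee^{sV}\le M(s/2)^2$. Also $Ee^{-sW}\ge e^{-sx}F(x)^2$ for every $x$, so
$$M(-s/4)\le(Ee^{-sW})^{1/4}\,E[F(X)^{-1/2}]=2(Ee^{-sW})^{1/4}.$$
Insert both bounds into (2) and write $\lambda_\pm(s)=s^{-1}\log M(\pm s)$. This yields
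$$\lambda_+(s)-\lambda_+(s/2)\le\lambda_-(s)-\lambda_-(s/4)+s^{-1}\log16.$$
Sum over $s=2,4,\dots,2^j$. The differences telescope, and $\lambda_-\le0$, so $\lambda_+(2^j)$ is bounded above. Its limit is the right endpoint of the support, which is therefore finite.

(ii) Symmetry implies $D_1\overset d=D_2$. Conversely, suppose that $F$ is neutral and $c$ is not constant. By considering the first piece on which $c$ is not constant, we find $u_*\in(0,1)$ such that $c$ is monotone and non-constant on $(0,u_*]$. After reflecting $F$ if necessary, $c$ is non-increasing there.

The functions $A(u)=Q(1-u)$ and $B(u)=-Q(u)$ are strictly decreasing, and $A-B=2c$. With all integrals over $(0,1)$,
$$M(s)=\int e^{sA},\quad M(-s)=\int e^{sB},\quad Ee^{sV}=\int2v\,e^{sA(v)}dv,\quad Ee^{-sW}=\int2v\,e^{sB(v)}dv.$$
Hence (2) becomes
$$\iint_{u<v}(v-u)\left\{e^{s(A(u)+B(v))}-e^{s(B(u)+A(v))}\right\}du\,dv=0.\tag{3}$$
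For $s>0$ the integrand has the sign of $c(u)-c(v)$, so it is nonnegative where $v\le u_*$.

Choose $0<u_1<v_1<v_2<u_*$ with $\eta=c(u_1)-c(v_1)>0$. For $s\ge1$, $u<u_1$ and $v_1<v<v_2$, the integrand is at least
$$(v_1-u_1)(1-e^{-2\eta})e^{s(A(u)+B(v_2))}.$$
Since $\int_0^{u_1}e^{sA}\ge u_1M(s)$, the region $v\le u_*$ contributes at least $\eta'e^{sB(v_2)}M(s)$, with $\eta'>0$ independent of $s$.

Now let $v>u_*$. If $u\le u_*$, then $c(u)\ge c(u_*)$ gives $B(u)+A(v)\le A(u)+B(u_*)$. If $u>u_*$, then $B(u)+A(v)\le A(u_*)+B(u_*)$. Since $e^{sA(u_*)}\le M(s)/u_*$, the region $v>u_*$ contributes at least $-(1+1/u_*)e^{sB(u_*)}M(s)$.

Because $B(v_2)>B(u_*)$, the left side of (3) is positive for large $s$. This is a contradiction. ∎

Part (i) needs no density. It covers the exponential, $\chi^2$ and log-normal distributions considered by Bürkner et al., and every other continuous model for an unbounded positive response.

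### 2.2 Asymmetric distributions for which equal groups are optimal

The first example below is non-oscillating, and the second has two light tails. So neither assumption of Theorem 2 (ii) can be omitted.

**Theorem 3.** *There are neutral distributions, not symmetric about any point, of each of the following kinds.*

*(i) $F$ is non-oscillating and has a positive, real-analytic, strictly log-concave density. It can be chosen arbitrarily close to a logistic distribution in total variation.*

*(ii) $F$ has a positive, continuously differentiable, strictly log-concave density, and $P(|X|>x)\le\exp(-e^{\eta x})$ for some $\eta>0$ and all large $x$.*

*(iii) $F$ has a positive density and tails as in (ii), and its quartile skewness*
$$\frac{Q(3/4)+Q(1/4)-2Q(1/2)}{Q(3/4)-Q(1/4)}$$
*is any prescribed nonzero number in $(-1,1)$.*

The distribution functions of $W$ and $V$ are $F^2$ and $2F-F^2$. For the standard logistic distribution they satisfy $(1+\partial)F^2=(1-\partial)(2F-F^2)$, where $\partial=d/dx$. First-order relations of this kind correspond to characterizations by exponential shifts of order statistics (Ahsanullah, Nevzorov and Yanev, 2011). We replace $1+\partial$ by a cubic, which leaves room for asymmetric solutions. The difficulty is to find a solution that is a log-concave distribution function. The next lemma, proved in Appendix B, supplies one.

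**Lemma 4.** *Let $b=K^2+3K-2+K^{-4}$. For all sufficiently large $K$, the solution of*
$$S'''+3K(SS')'+K^2S'=b(1-S^2),\tag{4}$$
*with $S(0)=0$, $S'(0)=1$ and $S''(0)=K^{-2}$, exists on $\mathbb R$ and satisfies $S'>0$ and $S(\pm\infty)=\pm1$. Define $\psi$ on $(-1,1)$ by $S'=\psi(S)$. Then*

*(i) $|\psi''+2|\le CK^{-1/2}$ for an absolute constant $C$;*

*(ii) $\psi(z)-\psi(-z)$ has finitely many zeros in $(-1,1)$.*

*Proof of Theorem 3.* (i) Let $F=(1+S)/2$. Its density $f$ is positive and analytic, and $(\log f)'=\psi'(S)$ is strictly decreasing. The median is $0$ and $f'(0)\ne0$, so $F$ is not symmetric. Since
$$c'(u)=\frac1{\psi(2u-1)}-\frac1{\psi(1-2u)},$$
Lemma 4 (ii) shows that $F$ is non-oscillating.

As $K\to\infty$, Lemma 4 (i) and the initial values give $\psi(z)\to1-z^2$ uniformly. By Gronwall's inequality, $S\to\tanh$ and $S'\to\tanh'$ pointwise. Scheffé's lemma gives convergence to a logistic law in total variation.

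To prove neutrality, put $H=F(1-F)=(1-S^2)/4$. Equation (4) says that $F'''+K^2F'=3KH''+2bH$. With $\Pi(z)=z^3+3Kz^2+K^2z+2b$, this is
$$\Pi(\partial)(F-H)=\Pi(-\partial)(F+H).$$
Here $F-H$ and $F+H$ are the distribution functions of $W$ and $V$. Differentiating and taking Fourier transforms of tempered distributions gives
$$\Pi(-it)\varphi_W(t)=\Pi(it)\varphi_V(t).$$
The two polynomial factors are complex conjugates and have finitely many zeros. Hence $|\varphi_W|=|\varphi_V|$, and Lemma 1 applies.

For the other two parts, let $T(u)=\sqrt{2u-u^2}$. This is an increasing diffeomorphism of $(0,1)$ with $T(u)>u$. Suppose that, for some $h>0$,
$$F(x+h)=T(F(x))\quad\text{for all }x.\tag{5}$$
Then $W\overset d=V+h$, so $F$ is neutral. Moreover $F(x)\le F(x+h)^2$ and $\bar F(x+h)\le\bar F(x)^2$, which gives the stated tail bound. Any continuous increasing $F:[0,h]\to(0,1)$ with $F(h)=T(F(0))$ extends through (5) to a distribution function.

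(ii) Let $u_0=1-1/\sqrt2$ and $u_1=T(u_0)=1-u_0$. Take a smooth function $\beta$ with compact support in $(u_0,u_1)$ and $\beta'(1/2)\neq0$. Put
$$g(u)=\{u(1-u)\}^{1/\sqrt2}e^{\epsilon\beta(u)},\qquad u_0\le u\le u_1,$$
and extend $g$ to $(0,1)$ by $g(T(u))=T'(u)g(u)$. We have
$$T'(u_0)=1,\qquad T''(u_0)=-2\sqrt2,\qquad g(u_0)=g(u_1),\qquad \frac{g'(u_0)}{g(u_0)}=-\frac{g'(u_1)}{g(u_1)}=\sqrt2.$$
So the pieces of $g$ join with a continuous derivative. The integral $h=\int_u^{T(u)}dv/g(v)$ does not depend on $u$. Therefore the solution of $F'=g(F)$, $F(0)=u_0$, is a distribution function satisfying (5).

Since $(\log f)'=g'(F)$, we need $g'$ to be strictly decreasing. Put $\chi(u)=g(u)/\{u(1-u)(2-u)\}$. The identities $T'=(1-u)/T$, $T''=-T^{-3}$ and $T^2+(1-u)^2=1$ give
$$g'(T(u))=g'(u)-\chi(u),\qquad\chi(T(u))=\chi(u)\,\frac{1+T(u)}{2-T(u)}.\tag{6}$$
For $\epsilon=0$ we have $g''<0$ on $[u_0,u_1]$, and on that interval
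$$(\log\chi)'(u)=\frac1{2-u}-u_0\left(\frac1u-\frac1{1-u}\right).$$
This expression is strictly increasing and vanishes at $u_0$. As $\beta$ has compact support in $(u_0,u_1)$, it follows that for small $\epsilon>0$ the function $g'$ is strictly decreasing and $\chi$ is increasing on $[u_0,u_1]$. By (6) and induction, both properties hold on $[u_0,1)$.

Because $T(1-T(u))=1-u$, the function $g(1-u)$ arises from the same construction with $\beta(1-u)$ in place of $\beta(u)$. Hence $g'$ is strictly decreasing on $(0,u_1]$ as well. Finally, $g'(1/2)\ne0$, so the mode differs from the median and $F$ is not symmetric.

(iii) Take $h=1$ and $0<x_1<x_2<1$. On $[0,1]$, let $F$ interpolate linearly between the values $1/4$, $1-\sqrt7/4$, $1/2$, $\sqrt7/4$ at the points $0,x_1,x_2,1$. We have $T(1/4)=\sqrt7/4$ and $T(1-\sqrt7/4)=3/4$. The extension by (5) therefore has quartiles $0$, $x_2$ and $1+x_1$. Its quartile skewness is $1-2x_2/(1+x_1)$, which takes every value in $(-1,1)$. ∎

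### 2.3 Optimal design for the exact test

Neutrality was defined through an approximation, but it also describes the exact test. For a fixed shift and a fixed level, the power tends to one. We therefore fix the power and compare levels, in the manner of Bahadur (1967).

For $\gamma\in(0,1)$, let $q_{mn}$ be the largest integer with $P(U_{mn}\ge q_{mn})\ge\gamma$ under the shift. With $P_0$ denoting the null distribution, put
$$\alpha_N(\omega)=P_0(U_{mn}\ge q_{mn}).$$
This is the smallest level at which the exact non-randomized test reaches power $\gamma$.

**Theorem 5.** *Let $F$ be continuous with support an interval, and fix $a>0$ with $p<1$. Fix $\gamma\in(0,1)$ and $\varepsilon\in(0,1/2)$. As $N\to\infty$ through even values,*
$$\log\frac{\alpha_N(1/2)}{\min_\omega\alpha_N(\omega)}\longrightarrow\kappa(p)\,\frac{z_\gamma^2\,\tau(a)^2}{\zeta_1+\zeta_2}.$$
*The minimum is over all $\omega=m/N\in[\varepsilon,1-\varepsilon]$ with integer $m$, and $\kappa(p)>0$ depends only on $p$.*

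The proof and the value of $\kappa(p)$ are in Appendix C. For $\gamma\ne1/2$, the ratio of levels thus tends to one at every shift with $p<1$ if and only if $F$ is neutral. In particular, it does so for all the examples of Theorem 3.

## 3 Conclusion

The theorem of Bürkner et al. cannot be extended to any continuous distribution that is bounded on exactly one side. Among non-oscillating distributions with a light tail, their symmetry assumption is necessary. Log-concavity, however, does not make it necessary, even together with analyticity or with doubly exponential tails. Equivalently, equal laws for the two spacings of a sample of three do not characterize symmetry among log-concave distributions.

These results concern where the optimum lies. They do not conflict with the numerical evidence that equal groups usually lose little. Our log-concave examples are only mildly asymmetric, and we do not claim that the examples with large quartile skewness are unimodal. We have not settled whether an asymmetric neutral distribution can be supported on a bounded interval. By Theorem 2, its midquantile function could not be piecewise monotone.

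## Appendix

### A: Proof of Lemma 1

The rank of $X_3$ is uniform and independent of the order statistics. Hence:

- $W-X_3$ is an equal mixture of $-D_2$, $D_2$ and $D_1+D_2$;
- $X_3-V$ is an equal mixture of $-D_1$, $D_1$ and $D_1+D_2$.

(i) We have $\zeta_1+p^2=P(W-X_3\le a)$ and $\zeta_2+p^2=P(X_3-V\le a)$. Subtracting and using the mixtures gives the claim.

(ii) By (1) and (i),
$$\sigma_N^2(\omega)=\sigma_N^2(\tfrac12)+\frac{4N}{N+1}\,\tau(a)\,(\omega-\tfrac12).$$
If $\tau(a)=0$, then $\sigma_N$ is constant, while $\mu_N$ has its unique maximum at $1/2$. In general $\mu_N'(1/2)=0$, so $\operatorname{Pow}_N'(1/2)$ has the sign of $-\tau(a)\{\operatorname{Pow}_N(1/2)-1/2\}$.

(iii) If $p=1$, neither spacing can exceed $a$, so $\tau(a)=0$. Together with (ii), this shows that neutrality is equivalent to $D_1\overset d=D_2$. By the mixtures, that is equivalent to $W-X_3\overset d=X_3-V$. The characteristic function of $X$ is $\varphi=(\varphi_V+\varphi_W)/2$, so the characteristic functions of the two sides differ by
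$$\varphi_W\overline\varphi-\varphi\,\overline{\varphi_V}=\tfrac12\left(|\varphi_W|^2-|\varphi_V|^2\right).\qquad∎$$

### B: Proof of Lemma 4

Throughout, $K$ is large and $C$ denotes absolute constants. Equation (4) is invariant under $S(x)\mapsto-S(-x)$. For existence and for (i), it therefore suffices to treat $x\ge0$ with $S''(0)=\ell_0=\pm K^{-2}$.

*Reduction to a damped oscillator.* While $y=S'$ is positive, define $\ell$ and $r$ by $y'=y\ell$ and $\ell'=yr$. Thus $y=\psi(S)$, $\ell=\psi'(S)$ and $r=\psi''(S)$. Equation (4) reads
$$y^2r+y\ell^2+3K(y^2+Sy\ell)+K^2y=b(1-S^2).\tag{7}$$
Differentiating in $x$ and dividing by $y$ gives
$$y(r'+4\ell r)+\ell^3+3K(3y\ell+Syr+S\ell^2)+K^2\ell+2bS=0.\tag{8}$$
Repeating this step shows that $\rho=r+2$ satisfies
$$\rho''+\Gamma\rho'+K^2\rho=R,\tag{9}$$
where
$$\Gamma=3KS+5\ell,\qquad R=-2(b-K^2)-7\ell^2r-4yr^2-3K(4\ell^2+4yr+3S\ell r).$$
At $x=0$, equation (7) and the choice of $b$ give $\rho(0)=0$. Equation (8) gives $|\rho'(0)|\le C$.

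*A priori bounds.* Let $[0,x^*)$ be the maximal interval on which the solution exists with $y>0$ and $|\rho|<1$. There $-3<\psi''<-1$, so
$$1+\ell_0S-\tfrac32S^2\le y\le1+\ell_0S-\tfrac12S^2,\qquad|\ell|\le3S+K^{-2}.$$
It follows that $0\le S\le2$, $y\le2$ and $|\ell|\le7$. Hence
$$|R|+|\Gamma|\le CK,\qquad\Gamma\ge KS-5K^{-2}.$$
Moreover $y\ge1/2$ while $S\le1/2$, so $S\ge\min(x,1)/2$. Thus $\Gamma\ge-1$ throughout, and $\Gamma\ge K^{1/2}$ for $x\ge x_0=4K^{-1/2}$.

*Energy estimate.* Let
$$\mathcal E=\rho'^2+K^2\rho^2+K^{1/2}\rho\rho',$$
which is within a factor of two of $\rho'^2+K^2\rho^2$. By (9),
$$\mathcal E'=(K^{1/2}-2\Gamma)\rho'^2-K^{1/2}\Gamma\rho\rho'-K^{5/2}\rho^2+R(2\rho'+K^{1/2}\rho).$$
Since $|K^{1/2}\Gamma\rho\rho'|\le\frac12|\Gamma|\rho'^2+CK^2\rho^2$, we obtain
$$\mathcal E'\le\left(K^{1/2}-2\Gamma+\tfrac12|\Gamma|\right)\rho'^2-\tfrac12K^{5/2}\rho^2+CK\sqrt{\mathcal E}.$$
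For $x\le x_0$ this implies $\mathcal E'\le CK^{1/2}(\mathcal E+K)$, and Gronwall's inequality gives $\mathcal E\le CK$. For $x\ge x_0$ it implies
$$\mathcal E'\le-\tfrac14K^{1/2}\mathcal E+CK\sqrt{\mathcal E},$$
which is negative once $\mathcal E$ exceeds a fixed multiple of $K$. Therefore $\mathcal E\le CK$ and $|\rho|\le CK^{-1/2}$ on all of $[0,x^*)$.

If $x^*$ were finite, then $S$, $S'$ and $S''$ would stay bounded, with $y\ge e^{-7x^*}$ and $|\rho|\le1/2$. The interval could then be extended. So $x^*=\infty$.

The function $S$ increases to a positive limit. Since $\psi$ is Lipschitz, $y$ converges too, necessarily to $0$. By (7), the limit of $S$ is $1$. This proves the existence statement and (i).

*Finitely many zeros.* Put $\tilde\psi(z)=\psi(-z)$ and $w(x)=(\psi-\tilde\psi)(S(x))$. Both $\psi$ and $\tilde\psi$ solve (7), read as a differential equation in $S$. Subtracting the two equations gives $w''+q_1w'+q_0w=0$, where
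$$q_1=3KS+\tilde\psi',\qquad q_0=K^2+3K(\psi+\tilde\psi+S\tilde\psi')+(\psi+\tilde\psi)\tilde\psi''+\tilde\psi'^2.$$
The functions on the right are evaluated at $S(x)$. Then $v=e^{Kx}w$ satisfies
$$v''+(q_1-2K)v'+\{K^2(2-3S)+O(K)\}\,v=0.$$
Where $S\ge3/4$, the last coefficient is negative. There $v$ has no positive local maximum and no negative local minimum, so it vanishes identically between any two zeros.

But $w$ is analytic and $w'(0)=2K^{-2}\ne0$. Hence $w$ has at most one zero where $S\ge3/4$, and finitely many on the compact interval where $0\le S\le3/4$. Since $\psi-\tilde\psi$ is odd, (ii) follows. ∎

### C: Proof of Theorem 5

All estimates are uniform in $\omega\in[\varepsilon,1-\varepsilon]$. We use two published results.

**(a)** (Féray, Méliot and Nikeghbali, 2016, Chapter 9.) Suppose that $j$ random variables bounded by $1$ have a dependency graph of maximal degree less than $d$. Then the $r$-th cumulant of their sum is at most $2^{r-1}r^{r-2}jd^{r-1}$ in absolute value.

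**(b)** (Melczer, Panova and Pemantle, 2020, Theorem 1.) The number of partitions of $j$ inside an $m\times n$ rectangle is $(1+o(1))\,m^{-2}h_1e^{mh_2}$. Here $h_1>0$ and $h_2$ are continuous functions of $(n/m,j/m^2)$, and the estimate is uniform on compact subsets of $\{(x,y):x>2y>0\}$.

*The critical value.* Since the support is an interval and $p<1$, the law of $G(X)$ has a non-atomic part. In particular it is not a lattice law, and $\zeta_1>0$. Let $Z$ be $U_{mn}$ standardized under the shift.

By (a), the cumulants of $Z$ satisfy $|k_r|\le r!\,C^rN^{1-r/2}$. So for a small $\eta>0$ and $|\xi|\le\eta\sqrt N$,
$$\left|Ee^{i\xi Z}-e^{-\xi^2/2}\{1+k_3(i\xi)^3/6\}\right|\le CN^{-1}(\xi^4+\xi^6)e^{-\xi^2/4}.$$
The third cumulant of $U_{mn}$ is a polynomial in $(m,n)$ of degree at most four. Hence $\sqrt N k_3$ equals a continuous function of $\omega$ up to $o(1)$.

Next let $\eta\sqrt N\le|\xi|\le C_1\sqrt N$ for any fixed $C_1$. Conditioning on the empirical distribution function $G_n$ of the second sample gives
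$$|Ee^{i\xi Z}|\le E\left|\int e^{i\xi'G_n}\,dF\right|^m,\qquad\xi'=\frac{\xi n}{\sqrt{\operatorname{Var}U_{mn}}}.$$
Here $\xi'$ stays in a compact set not containing $0$, on which $|\int e^{i\xi'G}dF|$ is bounded away from $1$. By the Dvoretzky-Kiefer-Wolfowitz inequality, the right side is exponentially small in $N$.

Esseen's smoothing inequality now gives, uniformly in $x$,
$$P(Z\le x)=\Phi(x)-k_3\Phi'''(x)/6+o(N^{-1/2}).$$
Inverting this, we find a continuous function $R_1$ such that
$$\frac{q_{mn}}{mn}=p-\frac{z_\gamma\nu(\omega)}{\sqrt N}+\frac{R_1(\omega)+o(1)}N,\qquad\nu(\omega)^2=\frac{\zeta_1}\omega+\frac{\zeta_2}{1-\omega}.\tag{10}$$

*The null tail.* Let $L(y)=\log\{\sinh(y/2)/(y/2)\}$. The classical generating function
$$E_0z^{U_{mn}}=\prod_{j=1}^m\frac{j(1-z^{n+j})}{(n+j)(1-z^j)}$$
shows that $N^{-1}\log E_0e^{\theta(U_{mn}-mn/2)/N}=\Lambda_\omega(\theta)+o(1)$, where
$$\Lambda_\omega(\theta)=\int_{1-\omega}^1L(\theta x)\,dx-\int_0^\omega L(\theta x)\,dx=\Lambda_{1-\omega}(\theta).$$
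On $(0,\infty)$, the function $L'$ increases strictly from $0$ to $1/2$, and $y^2L''(y)=1-(y/2)^2/\sinh^2(y/2)$ is strictly increasing. Hence $\Lambda_\omega''(\theta)>0$ for $\theta>0$, and $\Lambda_\omega'$ increases from $0$ to $\omega(1-\omega)/2$. For $1/2<t<1$, it follows that
$$J(\omega,t)=\max_\theta\left\{\theta\omega(1-\omega)(t-\tfrac12)-\Lambda_\omega(\theta)\right\}$$
is smooth, is symmetric about $\omega=1/2$, and is attained at a unique $\theta>0$. Also $J_t=\theta\omega(1-\omega)>0$.

The partition count in (b) equals $\binom Nm P_0(U_{mn}=mn-j)$. By Stirling's formula, for integer $tmn$,
$$P_0(U_{mn}=tmn)\sim N^{-3/2}h_3(\omega,t)e^{-N\tilde J(\omega,t)}$$
locally uniformly in $t\in(1/2,1)$, with $h_3>0$ and $\tilde J$ continuous. The Gärtner-Ellis theorem, applied to shrinking intervals around $t$, gives $\tilde J=J$.

We now sum over the upper tail. Near $t$, the exponent grows by $(\theta+o(1))/N$ per lattice step. Terms beyond any fixed distance from $t$ are negligible by Chernoff's bound. Thus, with $R_2$ continuous,
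$$-\log P_0(U_{mn}\ge tmn)=NJ(\omega,t)+\tfrac12\log N+R_2(\omega,t)+o(1).\tag{11}$$

*Dependence on the design.* For $\omega\le1/2$, the maximizing $\theta$ satisfies
$$\omega(1-\omega)(t-\tfrac12)=\int_{1-\omega}^1xL'(\theta x)\,dx-\int_0^\omega xL'(\theta x)\,dx>\omega(1-\omega)L'(\theta(1-\omega)).$$
Therefore
$$J_\omega=\theta\int_\omega^{1-\omega}\{t-\tfrac12-L'(\theta x)\}\,dx>0\quad\text{for }\omega<\tfrac12,$$
and
$$J_{\omega\omega}(\tfrac12,t)=-2\theta\{t-\tfrac12-L'(\theta/2)\}<0.$$
So $J(\omega,p)\le J(\frac12,p)-\eta'(\omega-\frac12)^2$ for some $\eta'>0$.

Combining (10) and (11) gives, with $R_3$ continuous,
$$-\log\alpha_N(\omega)=NJ(\omega,p)-\sqrt N\,z_\gamma\nu(\omega)J_t(\omega,p)+\tfrac12\log N+R_3(\omega)+o(1).$$
Every minimizer of $\alpha_N$ thus has the form $\omega=1/2+y/\sqrt N$ with $y$ bounded. By symmetry $J_{t\omega}(1/2,p)=0$. Hence, uniformly for bounded $y$,
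$$\log\frac{\alpha_N(1/2)}{\alpha_N(\omega)}=-\tfrac12|J_{\omega\omega}|\,y^2-z_\gamma J_t\,\nu'(\tfrac12)\,y+o(1),$$
where the derivatives of $J$ are taken at $(1/2,p)$.

The admissible values of $y$ have mesh $N^{-1/2}$, so the maximum converges to $z_\gamma^2J_t^2\nu'(1/2)^2/(2|J_{\omega\omega}|)$. Lemma 1 (i) gives $\nu'(1/2)^2=2\tau(a)^2/\{9(\zeta_1+\zeta_2)\}$. The theorem follows with
$$\kappa(p)=\frac{\theta}{288\{p-\frac12-L'(\theta/2)\}},$$
where $\theta>0$ solves $4\Lambda_{1/2}'(\theta)=p-\frac12$. ∎
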